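# A Second Order Descent Algorithm for the Optimal Control of Constrained Nonlinear Switched Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Descent methods for state constrained switched systems approach points that pass a first order test, and such points can be saddles. We construct a deterministic bi-level algorithm that also enforces a second order test, for data with locally Lipschitz second derivatives. Its iterates are feasible and switch finitely often. It has the sufficient descent property in the topology of relaxed controls, where accumulation points exist whenever the horizon stays bounded. Every accumulation point satisfies the state constrained maximum principle. If its multiplier is unique, then the Hessian of the Lagrangian is nonnegative along all tangent variations that change the durations and inputs and insert up to $k$ modes at times when no constraint is active. The limit may chatter and may have boundary arcs.

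For a bounded horizon, $O(\varepsilon^{-3})$ iterations give these conditions up to an error $O(\varepsilon)$ plus a term that measures the ambiguity of the multiplier. For fixed $k$ and input dimension, this takes polynomially many linear and semidefinite programs of polynomial size. Testing the second order condition is NP-hard if $k$ is unbounded or if several multipliers are allowed.

**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Switched systems, state constraints, mode insertion, second order conditions

## 1. INTRODUCTION

To control a switched system one must choose a sequence of modes, a duration for each, and a continuous input. The resulting optimization problem is nonconvex, so a descent algorithm is judged by what can be proved about its limit points. First order guarantees leave much to be desired. For example, a vehicle that drives straight at a round obstacle and parks against it can satisfy the maximum principle, although a slight detour lowers its cost.

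Gonzalez et al. [9], building on the mode insertion method of Axelsson et al. [1], treat nonlinear modes with inputs, state constraints, and a free final time. Their main result, Theorem 3 of [9], is that alternating single mode insertions with optimization over a fixed sequence has the sufficient descent property with respect to a first order optimality function. That theorem assumes the same property of the lower level solver. Its metric also places distinct mode sequences at distance at least one. Since each iteration lengthens the sequence, an infinite run has no accumulation point in that metric.

Later work improves the convergence analysis but keeps first order conditions. Wardi and Egerstedt [20] and Caldwell and Murphey [2] change many modes at once. Vasudevan et al. [18] treat state constraints by relaxing and projecting, an approach generalized by Chen and Zhang [3]. The study of limit points as relaxed controls goes back to Williamson and Polak [22] and, with state constraints, to Warga [21]. The first order part of our result belongs to this tradition.

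Second order necessary conditions are well developed, both for packets of needle variations [7] and under state constraints [6]. Algorithms have used second derivatives to optimize switching times for a fixed sequence [10]. Closer to our aim, Mamakoukas et al. [11] use the second derivative of the cost along one insertion to obtain descent where the first derivative vanishes, with obstacles represented by penalties. In finite dimensions, convergence to second order points is studied in [5, 12, 15, 19]. In particular, Mokhtari et al. [12] escape saddles by solving quadratic subproblems approximately. These finite dimensional results do not cover our problem, in which the number of variables grows without bound, the iterates converge only weakly, and a continuum of constraints may be active.

In this paper, we strengthen Theorem 3 of [9] by means of a new algorithm for the same problem. We prove sufficient descent in the relaxed topology, with no hypothesis on an inner solver, for a second order optimality function. The second order conclusion needs one more derivative of the data and a unique multiplier at the limit. It covers up to $k$ insertions away from the constraint boundary, made jointly with changes of all durations and inputs. We know of no earlier guarantee of this kind for state constrained switched systems.

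Several of our tools are borrowed. Varying durations by a change of time is due to Dubovitskii and Milyutin [4]. We round a semidefinite program as Nemirovski, Roos, and Terlaky [14] do, and derandomize with the hyperbolic cosine method of Spencer [17]. Our contribution is to make the resulting test uniform in the number of switches and to carry it to the relaxed limit.

Section 2 formulates the problem, Section 3 presents the algorithm, and Section 4 proves its convergence. Section 5 bounds its work, Section 6 gives two examples, and Section 7 concludes.

## 2. PROBLEM FORMULATION

We are given modes $q\in\mathcal Q=\{1,\dots,R\}$ with vector fields $f_q:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, an input bound $|u|\le M$, and an initial state $x_0$. We are also given a running cost $L$, a final cost $\phi$, and a finite nonempty set $\mathcal H$ of constraint functions $h:\mathbb R^n\to\mathbb R$. We append the integral of $L$ to the state and add it to $\phi$, so that only a final cost remains.

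Every admissible input equals $M(\omega_1,\dots,\omega_m)$ for some $\omega$ on the unit sphere $S^m\subset\mathbb R^{m+1}$. We call $a=(q,\omega)\in\mathcal A=\mathcal Q\times S^m$ an *action* and write $f(x,a)$ for its vector field.

A *schedule* is a finite list $\xi=((a_1,s_1),\dots,(a_N,s_N))$ of actions and nonnegative durations, with total duration $\tau=\sum s_l$. Consecutive pieces may share a mode. Let $J(\xi)$ be the value of $\phi$ at the final state, and let $\psi(\xi)$ be the largest value of any $h\in\mathcal H$ along the trajectory.

**Switched Optimal Control Problem:** minimize $J(\xi)$ subject to $\psi(\xi)\le0$.

Limits of schedules lie in the space $\mathcal R$ of *relaxed controls* $\xi=(\tau,\nu)$. Here $\tau\ge0$, and $\nu=dt\,\nu_t(da)$ is a probability measure on $[0,1]\times\mathcal A$ whose first marginal is Lebesgue measure. The trajectory in rescaled time solves

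$$\dot x(t)=\tau\int f(x(t),a)\,\nu_t(da),\qquad x(0)=x_0,\quad t\in[0,1],\tag{1}$$

and $J,\psi$ are defined as before. We give $\nu$ the weak topology. Then $\mathcal R$ is metrizable and each set $\{\tau\le T\}$ is compact.

A schedule is identified with the relaxed control for which $\nu_t$ is the point mass at the current action, or at $a_1$ if $\tau=0$. The space $\mathcal R$ also contains the controls with measurable inputs used in [9].

**Assumption 1.** *The functions $f_q,L,\phi,h$ have locally Lipschitz first derivatives, and $|f_q(x,u)|/(1+|x|)$ is bounded for $|u|\le M$.*

**Assumption 2.** *These functions have locally Lipschitz second derivatives.*

**Assumption 3.** *There is a $T$ such that every feasible schedule that costs no more than the initial schedule $\xi_0$ has $\tau\le T$.*

Assumption 1 follows from the hypotheses of [9]. Assumption 3 is used only to obtain accumulation points and to count iterations. It holds if $\inf L>0$ and the original final cost is bounded below, or if a clock is among the constrained states.

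## 3. OPTIMIZATION ALGORITHM

We begin with the property that drives the convergence proof. We then define the optimality function $\theta\le 0$ and the algorithm.

**Definition 1 (Sufficient Descent).** *An algorithm has the sufficient descent property with respect to $\theta$ if every feasible $\xi\in\mathcal R$ with $\theta(\xi)<0$ has a neighborhood in $\mathcal R$ and a number $\kappa>0$ with the following property. From any feasible schedule in the neighborhood, one iteration terminates and lowers the cost by at least $\kappa$.*

**Theorem 1** (after Polak [16], Theorem 1.2.8). *Suppose that an algorithm with this property generates feasible schedules of nonincreasing cost. Then every accumulation point in $\mathcal R$ is feasible and is a zero of $\theta$.*

*Proof.* The functions $J$ and $\psi$ are continuous by Proposition 1 below. Hence an accumulation point $\xi$ is feasible, and the costs converge to $J(\xi)$. If $\theta(\xi)<0$, they would drop by $\kappa$ infinitely often. ∎

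To treat the cost and the constraints together, let $I=\{0\}\sqcup(\mathcal H\times[0,1])$. At a feasible $\xi\in\mathcal R$, each $i\in I$ has a function, a time, and a *clearance*:

$$(\phi_0,t_0,c_0)=(\phi,1,0),\qquad(\phi_i,t_i,c_i)=\big(h,\,t,\,-h(x(t))\big)\quad\text{for }i=(h,t).$$

Derivatives of $\phi_i$ are evaluated at $x(t_i)$. Let $\Phi$ be the transition matrix of the linearization of (1). For a probability measure $\mu$ on $I$, define

$$p_\mu(t)=\int_{\{t_i\ge t\}}\Phi(t_i,t)^T\nabla\phi_i\,d\mu(i),\qquad H_\mu(t,a)=p_\mu(t)^Tf(x(t),a),$$

$$r(\mu)=\int_0^1\max_{a}[H_\mu(t,a)]_-\,dt+\Big[\tau\int H_\mu\,d\nu\Big]_+,\tag{2}$$

where $[s]_\pm=\max\{\pm s,0\}$. Set

$$\Lambda^\varepsilon(\xi)=\Big\{\mu:\int c\,d\mu\le\varepsilon^2,\ r(\mu)\le\sqrt\varepsilon\Big\}.$$

The elements of $\Lambda(\xi)=\Lambda^0(\xi)$ are the *multipliers*. A multiplier is carried by the cost and the active constraints. It satisfies $H_\mu(t,\cdot)\ge0$ for almost every $t$, with equality $\nu$-almost everywhere if $\tau>0$.

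Thus $\Lambda(\xi)\ne\emptyset$ is the state constrained maximum principle with free final time, in Fritz John form. At almost every time it rules out an insertion that lowers the cost and all active constraints to first order, which is the test used in [9].

For the second order test we vary durations and inputs together. Put $G(x,q,v)=|v|\,f(x,(q,v/|v|))$ for $v\in\mathbb R^{m+1}\setminus\{0\}$.

**Definition 2.** *Fix an integer $k\ge0$. A pattern $\eta$ is a possibly empty list of at most $k$ triples $(\hat t_l,\hat a_l,\beta_l)\in[0,1]\times\mathcal A\times[0,1]$ with nondecreasing times. A variation is a pair $\zeta=(z,b)$, where $z:[0,1]\times\mathcal A\to\mathbb R^{m+1}$ is bounded and Borel and $b\in\mathbb R$. If $|z|\le\frac12$ and $b\ge0$, the perturbed trajectory $x^\zeta$ solves*

$$\dot x=\tau\int G\big(x,q,\omega+z(t,a)\big)\,\nu_t(da).$$

*In addition, at each $\hat t_l$, in the listed order, it follows $f(\cdot,\hat a_l)$ for the duration $b\beta_l$ while $t$ stands still. Values at $t$ are taken after the insertions at $t$.*

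On a piece of a schedule where $z$ is constant, this multiplies the duration by $|\omega+z|$ and replaces $\omega$ by $(\omega+z)/|\omega+z|$. We write $\|\zeta\|_p=\max\{|b|,\|z\|_{L^p(\nu)}\}$.

The first and second variations $y,w$ of the trajectory start at zero and solve

$$\dot y=\tau\int(G_xy+G_vz)\,d\nu_t,\qquad\dot w=\tau\int\big(G_xw+D^2G[(y,z),(y,z)]\big)\,d\nu_t,\tag{3}$$

with derivatives in $(x,v)$ taken at $(x(t),q,\omega)$. At insertion $l$ they jump by

$$\Delta_ly=b\beta_lf,\qquad\Delta_lw=2b\beta_lf_xy_l^-+(b\beta_l)^2f_xf.\tag{4}$$

Here $f,f_x$ are evaluated at $(x(\hat t_l),\hat a_l)$, and $y_l^-$ is the value of $y$ just before that insertion. Define

$$\ell_i(\zeta)=\nabla\phi_i^Ty(t_i),\qquad Q_i(\zeta)=\nabla\phi_i^Tw(t_i)+\nabla^2\phi_i[y(t_i),y(t_i)].$$

The form $Q_\mu=\int Q_i\,d\mu$ is the Hessian of the Lagrangian.

A pattern is *interior* if no constraint is active at its times. A variation is *tangent* if there is a $K$ with $|\ell_i(\zeta)|\le Kc_i$ for all $i\in I$. If the pattern is interior and each clearance grows at least linearly away from its zeros, tangency just means that $\ell_i(\zeta)=0$ whenever $c_i=0$.

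Our optimality function is

$$\theta(\xi)=\begin{cases}-\min_\mu\big\{\int c\,d\mu+r(\mu)\big\}&\text{if }\Lambda(\xi)=\emptyset,\\[2pt] \inf\{Q_\mu(\zeta):\eta\text{ interior},\ \zeta\text{ tangent},\ \|\zeta\|_\infty\le1\}&\text{if }\Lambda(\xi)=\{\mu\},\\[2pt] 0&\text{otherwise.}\end{cases}\tag{5}$$

The first value is negative, by compactness and Proposition 1(c). Section 5.2 explains why no second order test is made in the third case.

The algorithm examines a feasible schedule $\xi$ at scales $\lambda\in\{\frac14,\frac18,\dots\}$. At scale $\lambda$, put

$$\delta=\lambda^6,\qquad\rho=\lambda^{3/2},\qquad\gamma_i=(c_i+\lambda^3)/\sqrt\lambda.$$

We use the following discretization.

- The grid is $\Gamma=\{0,\delta,\dots,1\}$, and $I_\delta=\{i:t_i\in\Gamma\}$.
- The set $\mathcal A_\delta$ is the product of $\mathcal Q$ with a $\delta$-net of $S^m$ of size $O(\delta^{-m})$.
- Cutting the pieces of $\xi$ at the grid times divides $[0,1]$ into *cells*. A *step variation* has $z$ constant on each cell, so it is a finite dimensional vector.
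- A *grid pattern* has times and weights in $\Gamma$, actions in $\mathcal A_\delta$, and $c_{(h,\hat t_l)}\ge\sqrt\lambda$ for all $h,l$.

A schedule $\xi'$ obtained from $\xi$ by changing cells and inserting at grid times keeps the time labels of $\xi$. We put $g_0(\xi')=J(\xi')-J(\xi)$ and $g_{(h,t)}(\xi')=h(x'(t))$. In particular $g_i(\xi)=-c_i$.

**Bi-Level Optimization Scheme**

**Stage 1 (correction of $\xi'$).** Let $\mathcal D$ be the set of vectors $d$ with entries $d_0\in[0,1]$ and $d_{t,a}\ge0$, for $t\in\Gamma\setminus\{0\}$ and $a\in\mathcal A_\delta$, such that $\sum_ad_{t,a}\le\delta$ for each $t$. Form $\xi'(d)$ by multiplying all durations of $\xi'$ by $1-\rho d_0$ and inserting each $a$ at $t$ for the duration $\rho d_{t,a}$. These insertions come in a fixed order, after any already made at $t$.

Let $g_i(\xi')+\rho D_i(d)$ be the linearization of $g_i(\xi'(d))$ at $d=0$. Solve the linear program

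$$V=\min_{d\in\mathcal D}\max_{i\in I_\delta}\{g_i(\xi')+\rho D_i(d)\}.\tag{6}$$

Return the *candidate* $\xi'(d)$ for an optimal $d$, together with an optimal dual probability measure on $I_\delta$.

**Stage 2 (search for negative curvature).** Given a measure $\hat\mu$ and a grid pattern, regard $\ell_i$ and $Q_{\hat\mu}$ as a vector and a symmetric matrix acting on step variations. Solve

$$\min\ \operatorname{tr}(Q_{\hat\mu}X)\quad\text{s.t.}\quad X\succeq0,\quad\operatorname{diag}X\le1,\quad\ell_i^TX\ell_i\le4\gamma_i^2\ \ (i\in I_\delta).\tag{7}$$

Round the solution to a step variation $\bar\zeta$ as in Proposition 5. Return the schedule $\xi'$ obtained from $\xi$ by the variation $\lambda\bar\zeta$.

---

**Algorithm 1**

**Data:** a feasible schedule $\xi_0$ and an integer $k\ge0$. Set $j=0$.

**Step 1.** Set $\lambda=1/4$.

**Step 2 (trial at scale $\lambda$).** Let $\xi=\xi_j$.

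a. Apply Stage 1 to $\xi$ itself. This gives a candidate and a measure $\hat\mu$.

b. For each grid pattern, apply Stage 2 and then Stage 1. Each gives a further candidate.

**Step 3.** Accept a candidate $\xi''$ if $\psi(\xi'')\le0$ and $J(\xi'')\le J(\xi)-\lambda^3$. If none is accepted, the trial *fails*: halve $\lambda$ and go to Step 2.

**Step 4.** Let $\xi_{j+1}$ be an accepted candidate, or any feasible schedule that costs no more. Increase $j$ and go to Step 1.

---

If every trial fails at $\xi_j$, we say that the algorithm *stalls* there. Step 4 leaves room for the fixed sequence optimization of [9], but no convergence property of that optimization is needed.

## 4. ALGORITHM ANALYSIS

We first establish continuity and expansion properties, then analyze the two stages, and finally prove sufficient descent. Assumptions 1 and 2 hold unless stated otherwise.

In the estimates, $\tau\le T$ for an arbitrary fixed $T$. The constants $C$ and $\lambda_0>0$, and those implicit in $O(\cdot)$, depend only on the data, $T$, and $k$. They do not depend on the number of pieces. All trajectories that occur have duration at most $2T+k+1$, so they stay in a fixed ball.

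### 4.1 Continuity and Expansion of the Cost and Constraints

**Proposition 1.** *Let $\xi_j\to\xi$ in $\mathcal R$, and mark quantities at $\xi_j$ by a superscript $j$.*

*(a) $x^j\to x$ and $\Phi^j\to\Phi$ uniformly. In particular $J$ and $\psi$ are continuous.*

*(b) For a fixed pattern and a fixed variation with continuous $z$, we have $\ell_i^j(\zeta)\to\ell_i(\zeta)$ and $Q_i^j(\zeta)\to Q_i(\zeta)$ uniformly in $i$.*

*(c) If $\mu_j\to\mu$ weakly, then $\int c^j\,d\mu_j\to\int c\,d\mu$ and $r^j(\mu_j)\to r(\mu)$.*

*Proof.* Each of $x$, $(x,\Phi(\cdot,0))$, and $(x,y,w)$ is a bounded solution of an equation $\dot Z=\tau\int F(t,Z,a)\,d\nu_t$. The function $F$ is continuous and locally Lipschitz in $Z$. Any jumps occur at fixed times and are locally Lipschitz in $Z$. The functions

$$t\mapsto\int_{[0,t]\times\mathcal A}F(s,Z(s),a)\,d(\tau_j\nu_j-\tau\nu)$$

are uniformly Lipschitz. They tend to zero pointwise because the discontinuities of the integrand are $\nu$-null. Hence they tend to zero uniformly, and Gronwall's inequality gives (a) and (b).

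The first limit in (c) follows from (a). Next, $p^j_{\mu_j}(t)\to p_\mu(t)$ boundedly, except at the countably many $t$ with $\mu\{t_i=t\}>0$. So $\sup_a|H^j_{\mu_j}-H_\mu|\to0$ in $L^1[0,1]$. The function $H_\mu$ is bounded and continuous off those times, so $\int H_\mu\,d\nu_j\to\int H_\mu\,d\nu$. Both terms of (2) therefore converge. ∎

Variation of constants in (3) and (4) gives

$$y(t)=\tau\int_{[0,t]\times\mathcal A}\Phi(t,s)G_vz\,d\nu+b\sum_{\hat t_l\le t}\beta_l\Phi(t,\hat t_l)f(x(\hat t_l),\hat a_l),\tag{8}$$

$$Q_i(\zeta)=\nabla^2\phi_i[y(t_i),y(t_i)]+\int_{[0,t_i]\times\mathcal A}B_i[(y,z),(y,z)]\,d\nu+\sum_{\hat t_l\le t_i}\nabla\phi_i^T\Phi(t_i,\hat t_l)\Delta_lw,\tag{9}$$

where $B_i(t,a)=\tau\nabla\phi_i^T\Phi(t_i,t)D^2G$ is bounded and Lipschitz in $t$.

**Proposition 2.** *For every pattern the following hold.*

*(a) $|\ell_i(\zeta)|\le C\|\zeta\|_1$ and $|Q_i(\zeta)-Q_i(\zeta')|\le C\|\zeta-\zeta'\|_2\,\|\zeta+\zeta'\|_2$.*

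*(b) If $|z|\le\frac12$ and $0\le b\le1$, then*

$$\big|\phi_i(x^\zeta(t_i))-\phi_i(x(t_i))-\ell_i(\zeta)-\tfrac12Q_i(\zeta)\big|\le C\|\zeta\|_3^3.$$

*(c) If $t<t'$ and $(t,t']$ contains no insertion time, then $|Q_{(h,t)}(\zeta)-Q_{(h,t')}(\zeta)|\le C|t-t'|^{1/2}\|\zeta\|_4^2$.*

*(d) Round the times of the pattern up to $\Gamma$, and move its weights and the components $\omega$ of its actions by at most $\delta$. For $i\in I_\delta$, this changes $\ell_i(\zeta)$ by at most $C\delta|b|$ and $Q_i(\zeta)$ by at most $C\sqrt\delta\,\|\zeta\|_2^2$.*

*Proof.* (a) By (8), $y$ and the values $y_l^-$ are $O(\|\zeta\|_1)$. By (9), $Q_i$ comes from a symmetric bilinear form that is bounded in $\|\cdot\|_2$.

(b) Let $e=x^\zeta-x$. Gronwall's inequality gives $\sup|e|\le C\|\zeta\|_1$. The difference $e-y$ solves the linearization of (1) with forcing $O(|e|^2+\int|z|^2d\nu_t)$ and jumps $O(b^2+b|e|)$. Hence $\sup|e-y|\le C\|\zeta\|_2^2$.

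Likewise, $e-y-w/2$ solves the linearization with forcing

$$O\Big(\int\big(|e|^3+|z|^3+|e-y|(|e|+|y|+|z|)\big)\,d\nu_t\Big)$$

and jumps $O(b^3+b^2|e|+b|e|^2+b|e-y|)$. It is therefore $O(\|\zeta\|_3^3)$. A Taylor expansion of $\phi_i$ finishes the proof.

(c) By (3) and the Cauchy–Schwarz inequality, the increments of $y$ and $w$ are at most $C|t-t'|^{1/2}\|\zeta\|_2$ and $C|t-t'|^{1/2}\|\zeta\|_4^2$, respectively. The first two derivatives of $h$ are Lipschitz along $x$.

(d) Let $\hat t_l^\circ$ be the rounded times. By (8), $y$ changes by $O(|b|)$ on the intervals $[\hat t_l,\hat t_l^\circ)$ and by $O(\delta|b|)$ elsewhere. These intervals have total length at most $k\delta$ and contain no grid time. Each $y_l^-$ changes by $O(\sqrt\delta\,\|\zeta\|_2)$. For $i\in I_\delta$, the sum in (9) runs over the same $l$ before and after rounding. Substituting in (9) and using the Cauchy–Schwarz inequality gives the claim. ∎

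### 4.2 The Two Stages

The next result extracts information from a rejected candidate.

**Proposition 3.** *Let $\lambda\le\lambda_0$. Let $\xi'$ arise from a feasible schedule $\xi$ by a grid pattern and a step variation $\lambda\zeta$, with $b\ge0$, $|\lambda z|\le\frac12$, and $\|\zeta\|_1\le C$. Suppose that the candidate of Stage 1 is rejected, and let $\mu$ be the dual measure. Then there is an $r'\ge0$ such that*

$$\rho r'\le\int g_i(\xi')\,d\mu+C\lambda^3,\qquad|r'-r(\mu)|\le C(\delta+\lambda\|\zeta\|_1).$$

*Proof.* The derivative of a later state with respect to the duration of a piece is a transition matrix applied to the vector field of that piece. If the durations change, Gronwall's inequality shows that this derivative changes by at most $C$ times the sum of the absolute changes. In Stage 1 that sum is $O(\rho)$. So the linearization in (6) has error $O(\rho^2)=O(\lambda^3)$, and the candidate $\xi''$ satisfies $g_i(\xi'')\le V+C\lambda^3$ on $I_\delta$.

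For $t\in\Gamma$, consider the part of $\xi''$ labeled by $(t-\delta,t]\cap[0,1]$, including the insertions at $t$. If $t$ is not a time of the pattern, this part lasts $O(\delta)$, so $h\le g_{(h,t)}(\xi'')+C\delta$ on it. Otherwise its states lie within $C\lambda$ of $x(t)$, so $h\le C\lambda-\sqrt\lambda\le-\lambda^3$ on it. Therefore

$$\max\{J(\xi'')-J(\xi),\,\psi(\xi'')\}\le\max\{V+C\lambda^3,\,-\lambda^3\}.$$

Rejection makes the left side exceed $-\lambda^3$. Hence $V\ge-C\lambda^3$.

Put $r'=-\min_{d\in\mathcal D}\int D_i(d)\,d\mu$, which is nonnegative because $0\in\mathcal D$. Duality gives $V=\int g_i(\xi')\,d\mu-\rho r'$, and the first inequality follows.

The trajectories and transition matrices of $\xi'$ and $\xi$ differ by $O(\lambda\|\zeta\|_1)$. The same bound holds for the integrated difference of their vector fields and for the durations inserted by the pattern. Using the formula for the derivative above, we obtain, uniformly on $\mathcal D$,

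$$\int D_i(d)\,d\mu=-d_0\,\tau\int H_\mu\,d\nu+\sum_{t,a}d_{t,a}H_\mu(t,a)+O(\lambda\|\zeta\|_1).$$

The minimum of the main term is

$$-\Big[\tau\int H_\mu\,d\nu\Big]_+-\delta\sum_{t\in\Gamma\setminus\{0\}}\max_{a\in\mathcal A_\delta}[H_\mu(t,a)]_-.$$

Since $\mu$ is carried by $I_\delta$, the function $H_\mu$ is uniformly Lipschitz in time and in $\omega$ on each interval $(t-\delta,t]$. The last expression is thus $-r(\mu)+O(\delta)$. ∎

Although (7) involves only step variations, it accounts for all measurable ones.

**Proposition 4.** *Fix a schedule, a grid pattern, and a variation with $\|\zeta\|_\infty\le1$. There is a random step variation $\tilde\zeta$, with $\|\tilde\zeta\|_\infty\le1$ almost surely, such that for $i\in I_\delta$,*

$$\mathbb E|\ell_i(\tilde\zeta)-\ell_i(\zeta)|^2\le C\delta,\qquad|\mathbb EQ_i(\tilde\zeta)-Q_i(\zeta)|\le C\sqrt\delta.$$

*Proof.* Along a schedule, $z$ is a function of time alone. In each cell $E$, independently choose a uniformly distributed time $U_E$. Set $\tilde z=z(U_E)$ on $E$ and keep $b$.

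The kernel in (8) varies by $O(\delta)$ on a cell. Up to an error $O(\delta)$, the difference $\tilde y(t)-y(t)$ is therefore a sum of independent centered terms of size $O(|E|)$, one for each cell in $[0,t]$. Hence

$$\mathbb E|\tilde y(t)-y(t)|^2\le C\sum_E|E|^2+C\delta^2\le C\delta.$$

The same bound holds for the values $y_l^-$, since $\tilde y$ and $y$ have equal jumps. This proves the first estimate.

In formula (9) for $Q_i(\tilde\zeta)$, replacing $\tilde y$ by $y$ now changes the expectation by $O(\sqrt\delta)$. Inside a cell, $B_i$ and $y$ vary by $O(\delta)$. Once they are frozen, the expected integral over the cell with $\tilde z$ equals the integral with $z$. Summing the freezing errors $O(\delta|E|)$ proves the second estimate. ∎

**Proposition 5.** *From a feasible $X$ in (7), one can deterministically compute a step variation $\bar\zeta=(\bar z,\bar b)$ with $\bar b\ge0$, $|\bar z|\le\lambda^{-1/4}$, and*

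$$\|\bar\zeta\|_4\le C,\qquad Q_{\hat\mu}(\bar\zeta)\le\operatorname{tr}(Q_{\hat\mu}X)+C\lambda^3,\qquad|\ell_i(\bar\zeta)|\le C\gamma_i\log(1/\lambda)\quad(i\in I_\delta).$$

*Proof.* Let the orthogonal matrix $U$ diagonalize $X^{1/2}Q_{\hat\mu}X^{1/2}$. For every vector $\sigma$ of signs, $\zeta=X^{1/2}U\sigma$ satisfies $Q_{\hat\mu}(\zeta)=\operatorname{tr}(Q_{\hat\mu}X)$.

Consider the following linear forms $\alpha$, with weights $\pi_\alpha$ that sum to one:

- the coordinate $b$, with weight $1/3$;
- each $\ell_i/(2\gamma_i)$ for $i\in I_\delta$, with weight $1/(3|I_\delta|)$;
- each coordinate of $z$ on each cell $E$, with weight $|E|/(3(m+1))$.

By feasibility of $X$, each has the form $\alpha(\zeta)=v^T\sigma$ with $|v|\le1$. For independent uniform signs, $\mathbb E\cosh(v^T\sigma)=\prod_e\cosh v_e\le\exp(1/2)<2$.

Conditional on some of the signs, this expectation is the hyperbolic cosine of the fixed partial sum times the product over the remaining coordinates. Fix the signs one at a time, never increasing the conditional expectation of $\sum\pi_\alpha\cosh\alpha(\zeta)$. The result satisfies $\sum\pi_\alpha\cosh\alpha(\zeta)\le2$. It follows that

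$$\|\zeta\|_{26}\le C,\qquad|\ell_i(\zeta)|\le2\gamma_i\log(12|I_\delta|).$$

Now set $z$ to zero on the cells where $|z|>\lambda^{-1/4}$. The squared $L^2$ norm of this change is at most $\lambda^6\int|z|^{26}dt\le C\lambda^6$. By Proposition 2(a), $Q_{\hat\mu}$ and each $\ell_i$ change by $O(\lambda^3)$, and $\lambda^3\le\gamma_i$.

Finally, reverse the sign of the whole variation if $b<0$. This affects none of the bounds. ∎

The sign reversal is what allows the symmetric program (7) to handle insertions, whose durations must be nonnegative. Note also that $|\lambda\bar z|\le\frac12$ and $\lambda\bar b\le1$ for $\lambda\le\frac14$, because $\cosh\bar b\le6$.

### 4.3 Optimality Function

The Hessian of the Lagrangian depends on the choice of an approximate multiplier. We measure this ambiguity by

$$W(\xi,\eta,\varepsilon)=\sup\big\{Q_\mu(\zeta)-Q_{\mu'}(\zeta):\ \mu,\mu'\in\Lambda^\varepsilon(\xi),\ \|\zeta\|_4\le1\big\}.$$

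**Theorem 2.** *Let $\xi$ be a feasible schedule with $\tau\le T$ at which the trial at a scale $\lambda\le\lambda_0$ fails.*

*(i) The measure $\hat\mu$ satisfies $\int c\,d\hat\mu\le C\lambda^3$ and $r(\hat\mu)\le C\lambda^{3/2}$.*

*(ii) Let $\eta$ be a pattern with $c_{(h,\hat t_l)}\ge2\sqrt\lambda$ for all $h,l$. Let $\|\zeta\|_\infty\le1$ and $|\ell_i(\zeta)|\le\gamma_i$ for all $i\in I$. Then*

$$Q_{\hat\mu}(\zeta)\ge-C\big(\lambda+W(\xi,\eta,C\lambda)\big).$$

*Proof.* Proposition 3 with $\xi'=\xi$ gives $\int c\,d\hat\mu+\rho r'\le C\lambda^3$ and $|r'-r(\hat\mu)|\le C\delta$. This proves (i).

For (ii), round $\eta$ as in Proposition 2(d), with weights in $\Gamma$ and actions in $\mathcal A_\delta$. Clearances are Lipschitz in time, so the result $\eta^\circ$ is a grid pattern. We mark its forms by $\circ$.

Take $\tilde\zeta$ from Proposition 4 for $\eta^\circ$, and let $X=\mathbb E\tilde\zeta\tilde\zeta^T$. Since $\sqrt\delta=\lambda^3$ and $\gamma_i\ge\lambda^{5/2}$,

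$$(\ell_i^{\circ T}X\ell_i^\circ)^{1/2}\le\gamma_i+C\lambda^3\le2\gamma_i\qquad(i\in I_\delta).$$

So $X$ is feasible in (7), with value at most $Q_{\hat\mu}(\zeta)+C\lambda^3$. By Propositions 5 and 2(d), the variation $\bar\zeta$ computed by Stage 2 for $\eta^\circ$ satisfies

$$Q_{\hat\mu}(\bar\zeta)\le Q_{\hat\mu}(\zeta)+C\lambda^3.\tag{10}$$

For small $\lambda_0$ and $i\in I_\delta$, Proposition 5 also gives

$$\lambda|\ell_i^\circ(\bar\zeta)|\le C\sqrt\lambda\,\log(1/\lambda)\,(c_i+\lambda^3)\le\tfrac12(c_i+\lambda^3).$$

By Proposition 2(b) and (d), the output $\xi'$ of Stage 2 therefore satisfies

$$g_i(\xi')\le-\tfrac12c_i+\tfrac12\lambda^2Q_i(\bar\zeta)+C\lambda^3\qquad(i\in I_\delta).$$

Its correction was rejected. If $\mu'$ is the dual measure of that correction, Proposition 3 yields

$$\tfrac12\int c\,d\mu'+\rho r'\le\tfrac12\lambda^2Q_{\mu'}(\bar\zeta)+C\lambda^3,\qquad|r'-r(\mu')|\le C\lambda.\tag{11}$$

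The left side of the first inequality is nonnegative, so $Q_{\mu'}(\bar\zeta)\ge-C\lambda$. Its right side is at most $C\lambda^2$, so $\int c\,d\mu'\le C\lambda^2$ and $r(\mu')\le C\sqrt\lambda$.

After enlarging $C$, both $\mu'$ and $\hat\mu$ lie in $\Lambda^{C\lambda}(\xi)$. Since $\|\bar\zeta\|_4\le C$,

$$Q_{\hat\mu}(\bar\zeta)\ge Q_{\mu'}(\bar\zeta)-CW(\xi,\eta,C\lambda)\ge-C\lambda-CW(\xi,\eta,C\lambda).$$

Combining this with (10) proves (ii). ∎

We can now prove the main result.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 has the sufficient descent property with respect to the function $\theta$ in (5). Consequently, if $\xi$ is an accumulation point of the iterates in $\mathcal R$, or a schedule at which the algorithm stalls, then:*

*(i) $\xi$ is feasible and satisfies the maximum principle, that is, $\Lambda(\xi)\neq\emptyset$;*

*(ii) if $\Lambda(\xi)=\{\mu\}$, then $Q_\mu(\zeta)\ge0$ for every interior pattern of at most $k$ insertions and every tangent variation $\zeta$.*

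*Under Assumption 3, every infinite run has an accumulation point.*

*Proof.* Let $\xi\in\mathcal R$ be feasible with $\theta(\xi)<0$, and take $T=\tau+1$. We claim that for each sufficiently small scale $\lambda$, the trial at $\lambda$ succeeds at all feasible schedules in some neighborhood of $\xi$. An iteration started there ends at a scale of at least $\lambda$, so Definition 1 holds with $\kappa=\lambda^3$.

Suppose that the claim is false. Then there are scales $\lambda_j\to0$ such that, for each $j$, the trial at $\lambda_j$ fails at feasible schedules arbitrarily close to $\xi$. Choose such schedules $\xi_j\to\xi$. By Theorem 2(i) and Proposition 1(c), every weak limit point of their measures $\hat\mu_j$ lies in $\Lambda(\xi)$. Hence $\Lambda(\xi)\ne\emptyset$.

Since $\theta(\xi)<0$, we must have $\Lambda(\xi)=\{\mu\}$. Moreover, there are an interior pattern $\eta$ and a variation $\zeta=(z,b)$ with

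$$\|\zeta\|_\infty\le1,\qquad|\ell_i(\zeta)|\le Kc_i,\qquad Q_\mu(\zeta)<0.$$

Choose continuous functions $z_j$ with $|z_j|\le1$ and $\|z_j-z\|_{L^2(\nu)}\le\lambda_j^3$, and let $\zeta_j=(z_j,b)$. By Proposition 1, we may choose the failing schedules $\xi_j\to\xi$ again, now so close to $\xi$ that for all $i$,

$$|c_i^j-c_i|+|\ell_i^j(\zeta_j)-\ell_i(\zeta_j)|+|Q_i^j(\zeta_j)-Q_i(\zeta_j)|\le\lambda_j^3.\tag{12}$$

Proposition 2(a) then gives $|\ell_i^j(\zeta_j)|\le(K+C)(c_i^j+\lambda_j^3)$, which is at most $\gamma_i^j$ for large $j$. The clearances at the insertion times stay bounded away from zero. Theorem 2(ii) thus applies for large $j$:

$$Q^j_{\hat\mu_j}(\zeta_j)\ge-C\big(\lambda_j+W(\xi_j,\eta,C\lambda_j)\big).\tag{13}$$

To pass to the limit, take any measures $\mu_j\in\Lambda^{C\lambda_j}(\xi_j)$ and any variations $\zeta_j'$ at $\xi_j$ with $\|\zeta_j'\|_4\le1$. We show that

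$$\int Q_i^j(\zeta_j')\,d(\mu_j-\mu)\to0.\tag{14}$$

By compactness, Proposition 1(c), and uniqueness of the multiplier, $\mu_j\to\mu$ weakly. Since $\eta$ is interior, there is a continuous $\chi:I\to[0,1]$ that equals one on the support of $\mu$ and vanishes near every $(h,\hat t_l)$.

By Proposition 2(a) and (c), the functions $i\mapsto\chi(i)Q_i^j(\zeta_j')$ are uniformly bounded and equicontinuous. Weak convergence is uniform over such a family by the Arzelà–Ascoli theorem. The remaining part of the integral is bounded by $C\int(1-\chi)\,d\mu_j$, which tends to zero. This proves (14).

Applying (14) to near maximizers in the definition of $W$ gives $W(\xi_j,\eta,C\lambda_j)\to0$. Applying it to $\hat\mu_j$ and $\zeta_j$, and using (12) and Proposition 2(a), gives $Q^j_{\hat\mu_j}(\zeta_j)\to Q_\mu(\zeta)$. So (13) implies $Q_\mu(\zeta)\ge0$, a contradiction. This proves sufficient descent.

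By Theorem 1, $\theta$ vanishes at every accumulation point. It also vanishes at a stall, because the iteration there does not terminate. Statements (i) and (ii) follow from (5) by homogeneity. The last assertion follows from compactness of $\{\tau\le T\}$. ∎

*Remark 1.* If a feasible schedule has $\theta(\xi)<0$, the proof shows that its trial succeeds at every small scale $\lambda$. The accepted candidate is feasible and cheaper, and its trajectory and duration are within $O(\lambda)$ of those of $\xi$. So $\theta=0$ is necessary for a schedule to be locally optimal.

*Remark 2.* Proposition 1(a) and (c), Proposition 3 with $\xi'=\xi$, and Theorem 2(i) do not use Assumption 2. If Step 2b is omitted, sufficient descent at points with $\Lambda(\xi)=\emptyset$, and hence conclusion (i), hold under Assumption 1 alone.

## 5. IMPLEMENTATION

We now bound the work of the algorithm and examine the two main restrictions in Theorem 3(ii). We count exact integrations, evaluations of $J$ and $\psi$, matrix factorizations, and solutions of convex programs. Rounding errors are not analyzed.

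### 5.1 Stopping Rule and Work

**Theorem 4.** *Let Assumptions 1–3 hold, and let $\varepsilon\le\lambda_0$ be one of the scales. Take an accepted candidate in Step 4, and stop when a trial at scale $\varepsilon$ fails. Then the algorithm stops after $O(\varepsilon^{-3})$ iterations, at a feasible schedule that satisfies the conclusions of Theorem 2 with $\lambda=\varepsilon$.*

*For fixed $m$ and $k$, the number and sizes of all subproblems are polynomial in $1/\varepsilon$, $n$, $R$, $|\mathcal H|$, the number of pieces of $\xi_0$, and $J(\xi_0)-J_*$. Here $J_*$ is the infimum of $J$ over feasible schedules.*

*Proof.* Assumption 3 makes $J_*$ finite. Each completed iteration lowers the cost by at least $\varepsilon^3$, so there are at most $(J(\xi_0)-J_*)\varepsilon^{-3}$ of them.

An iteration makes at most $\log_2(1/\varepsilon)$ trials, each with $O((R\varepsilon^{-6(m+2)})^k)$ grid patterns. It adds $O(R\varepsilon^{-6(m+1)})$ pieces, so the number $N$ of pieces stays polynomial.

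Program (6) has $O(R\varepsilon^{-6(m+1)})$ variables. The matrix in (7) has order $O(N+\varepsilon^{-6})$, and $|I_\delta|=O(|\mathcal H|\varepsilon^{-6})$. The coefficients of both programs come from polynomially many integrations of variational equations. The rounding takes two eigendecompositions and polynomially many evaluations of elementary functions. ∎

If no constraint is active at $\xi$, every $\mu\in\Lambda^{C\varepsilon}(\xi)$ puts mass $O(\varepsilon^2/|\psi(\xi)|)$ on the constraints. The term $W$ then obeys the same bound. With active constraints, the proof of Theorem 3 shows that $W\to0$ for a fixed interior pattern as $\varepsilon\to0$ and the schedule approaches a point with a unique multiplier. We claim no rate in that case.

### 5.2 Limits of the Second Order Test

When there are several multipliers, the natural condition is that each tangent $\zeta$ have some multiplier with $Q_\mu(\zeta)\ge0$. Both this condition and the one with unbounded $k$ are hard to test.

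**Proposition 6.** *For constant vector fields and quadratic $\phi,h$ with rational coefficients, each of the following is NP-hard to decide at a given feasible schedule $\xi$:*

*(a) whether $\theta(\xi)<0$, when $k$ is part of the input;*

*(b) with $k=0$, whether some tangent $\zeta$ has $Q_\mu(\zeta)<0$ for all $\mu\in\Lambda(\xi)$.*

*Proof.* Take $m=0$, $L=0$, and $x_0=0$. Let the modes be the $n$ coordinate vector fields. Then $w=0$ for every variation.

(a) Let $\phi(x)=x^TBx$, $h\equiv-1$, $k=n$, and $\tau=0$. The only multiplier is the point mass at the index $0$, and $Q_0=2y(1)^TBy(1)$. Up to a scalar factor, $y(1)$ is an arbitrary nonnegative vector. So $\theta(\xi)<0$ exactly when $B$ is not copositive, which is NP-hard to decide [13].

(b) Let $\xi$ run each mode for unit time, so that it ends at $\mathbf 1$. Let $B_1,\dots,B_P$ be symmetric matrices whose last rows vanish. With $S(x)=\sum_qx_q-n$, put

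$$\phi=-S,\qquad h_e(x)=(x-\mathbf1)^TB_e(x-\mathbf1)+KS(x),$$

where $K$ is one plus $n$ times the largest absolute entry of these matrices. Along $\xi$ we have $S=-|x-\mathbf 1|_1=-n(1-t)$ and $h_e\le S$, with equality at $t=1$.

The multipliers are the probability measures with masses $\mu_0$ at $0$ and $\mu_e$ at $(h_e,1)$ such that $\mu_0=K\sum_e\mu_e$. The vector $y(1)$ is arbitrary, and tangency means that its coordinates sum to zero. This leaves its first $n-1$ coordinates free. Also $Q_\mu=2\sum_e\mu_e\,y(1)^TB_ey(1)$.

The question is therefore whether a given system of strict homogeneous quadratic inequalities has a solution. For a graph with vertices $v$ and an integer $\kappa$, the system

$$y_v^2<y_*^2\ \text{ for all }v,\qquad\sum_{\text{edges }uv}(y_u-y_v)^2>(4\kappa-2)y_*^2$$

is solvable exactly when the graph has a cut of size at least $\kappa$. That problem is NP-hard [8]. ∎

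## 6. EXAMPLES

We close with two analytical examples in which the second order test matters.

### 6.1 A Vehicle Facing an Obstacle

A planar vehicle starts at $(-2,0)$ and has three modes $f_q=(1,q)$, $q\in\{-1,0,1\}$. The cost is $\tau+|x(1)-(2,0)|^2$, and the constraint is $h(x)=1-|x|^2\le0$. Let $\xi^*$ use mode $0$ for unit time, so that it parks against the obstacle at $(-1,0)$.

This schedule is globally optimal for its mode sequence. Replacing mode $0$ by mode $\pm1$ for a duration $s$ raises the cost by $s^2$. The algorithm of [9] therefore stops at $\xi^*$, and the second derivative of the cost along an insertion reveals no descent either.

Let $\mu_0$ and $\mu_1$ be masses at $0$ and $(h,1)$. Then $H_\mu=-5\mu_0+2\mu_1$ for every mode. So the maximum principle holds, with the unique multiplier $(\mu_0,\mu_1)=(2/7,5/7)$.

Now insert mode $1$ at $\hat t=0$ with $\beta=b=1$, and shorten the original piece by taking $z=-\omega$. The position component of $y(t)$ is $(1-t,1)$, and

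$$\ell_0=0,\qquad 0\le\ell_{(h,t)}=2(2-t)(1-t)\le2(3-t)(1-t)=2c_{(h,t)}.$$

The variation is tangent, and $Q_\mu=2\mu_0-2\mu_1=-6/7$. By Theorem 3, Algorithm 1 with $k\ge1$ can neither stall nor accumulate at $\xi^*$.

### 6.2 Parallel Parking

Suppose that there is no input or running cost and that the modes are $\pm F_1,\dots,\pm F_P$. Assume that these fields and their pairwise Lie brackets span the state space at every point, as they do for the unicycle. Let $\phi$ be convex, let Assumptions 1 and 2 hold, and include a clock constraint so that Assumption 3 holds. A unicycle at rest, with its target directly to one side and squared distance as its cost, satisfies the maximum principle.

For $k\ge4$, however, *every accumulation point or stall of Algorithm 1 at which no constraint is active is globally optimal*. Indeed, its multiplier is the point mass at $0$. The function $H_\mu$ is then continuous and nonnegative, so $\nabla\phi^TF_q=0$ at the final state.

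Insert $F_q,F_{q'},-F_q,-F_{q'}$ at $\hat t=1$ with unit weights, and take $z=0$ and $b=1$. Apart from the clock, (4) gives $y(1)=0$ and $w(1)=2[F_q,F_{q'}]$. This variation is tangent. Applying Theorem 3(ii) to both orders of $q,q'$ gives $\nabla\phi^T[F_q,F_{q'}]=0$. Hence $\nabla\phi=0$, and the final state minimizes $\phi$.

The use of brackets to obtain a descent step for such systems appears in [11]. Theorem 3 supplies the conclusion about limit points.

## 7. CONCLUSION

We have given a feasible descent algorithm for state constrained switched systems with smooth data. Its relaxed accumulation points satisfy the maximum principle. When the multiplier is unique, they also satisfy a second order condition that couples durations, inputs, and a fixed number of interior insertions. All optimization subproblems are convex. Their sizes are polynomial for fixed $m$ and $k$, but the exponents are large, and we have not tested the method numerically. Second order tests for insertions on boundary arcs, and a rate for the multiplier term $W$ under active constraints, are not addressed here.
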